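# On the Number of Users Served by a Randomly Spread CDMA Downlink with Trivial Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary CDMA downlink with $K$ users, random binary spreading and fixed load $\beta$ is considered. Each receiver outputs the sign of its matched filter, and the noise is bounded by $\kappa$ times the signal amplitude. We ask how many users can be given arbitrary bits when the symbols of the others are chosen to make every decision correct. It is proved that, with high probability, the answer is at most $(1/2+o(1))K$ at every load, even where counting codewords gives almost one bit per user. When $\gamma=(1-\kappa)/\sqrt\beta$ exceeds an absolute constant, the largest fraction served is $1/2-\exp(-\gamma^2/4+O(\gamma^{3/2}))$, and a randomized polynomial-time encoder reaches a fraction of this form. In the same range, if a vanishing fraction of the messages may be lost, the fraction of redundant users needed is $(1+O(\gamma^{-1/2}))\sqrt{\pi Q(\gamma)}/\gamma$, where $Q$ is the Gaussian tail. For rates between $1/2$ and $1$, the outage exponent is found in the limit $\gamma\to\infty$.

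## 1 Introduction

The cheapest receiver for code-division multiple access (CDMA) slices the output of its own matched filter and does nothing else. It can be free of errors only if the base station avoids every combination of symbols whose interference could reverse a decision.

Shental, Kanter and Weiss [1, 2] identified the admissible combinations with metastable states of the Hopfield model. Assuming self-averaging, they evaluated the exponent $C_\infty$ of their number, which approaches one bit per user at light load. Unequal powers were treated in [3]. The conclusion of [1] interprets this count operationally: a fraction $C_\infty$ of the users can receive information at rate one, while the other symbols are redundant and secure correct detection. Finding the redundant symbols without enumeration is left open there.

A count does not establish this interpretation. Trivial receivers cannot pool their bits, so *every* pattern on the information-bearing users must extend to a codeword. The largest number of such users is the Vapnik–Chervonenkis (VC) dimension of the codebook. For a linear code it equals the binary logarithm of the size. For a general code the size gives only the Sauer–Shelah bound [4], which guarantees about half of the coordinates at rates near one and supplies no encoder. We know of no earlier study of this dimension for the CDMA codebook or for Hopfield metastable states.

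In this paper we show that the codebook lies at the Sauer–Shelah extreme. Asymptotically no more than half of the users can be served, at any load and however they are selected. At light load almost half can be served, and we find the exponent of the deficit. The encoder runs in polynomial time, which solves the problem of [1] in that regime. At light load we also determine what is gained by tolerating outage.

The closest question was studied by Boche and Farrell [5] for peak-power reduction with Fourier and Walsh signals. There, the fraction of signals able to carry arbitrary data under a fixed peak constraint tends to zero. Choosing reserved symbols by convex optimization is the idea of tone reservation [6]. Linear programming followed by Lovett–Meka rounding [7] was used by Li, Schramm and Zhou [8] to find one solution of a binary perceptron. Our encoder has the same two stages. The new work is to make it succeed for all messages at once, and to prove converses that hold for every selection of users.

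Section 2 describes the model, and Section 3 derives the zero-error result. Section 4 compares it with the codeword count and treats outage. Section 5 concludes.

Throughout, $K\to\infty$ with $\beta$ and $\kappa$ fixed. The symbol $o(\cdot)$ and the phrase "with high probability" (w.h.p.) refer to this limit. The constants $c,c_0,c_1,\dots$ and those in $O(\cdot)$ are absolute, unless a parameter is shown as a subscript. Logarithms are natural unless marked. We write $\|\cdot\|$ for the Euclidean or operator norm, $y_+=\max(y,0)$, and $x_A$ for $x$ with its coordinates outside $A$ set to zero. Finally, $Z,Z'$ are independent standard Gaussians and $Q(y)=\Pr(Z>y)$.

## 2 Channel Model

There are $K=\beta N$ users. Their signatures $s_1,\dots,s_K$ are independent and uniform on $\{\pm1\}^N$, and form the columns of a matrix $S$. With $\rho_{ki}=\langle s_k,s_i\rangle/N$, user $k$ outputs the sign of
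$$y_k=\sqrt P\Big(x_k+\sum_{i\ne k}\rho_{ki}x_i\Big)+n_k,$$
where $x_k=\pm1$ and the noise is bounded by $\kappa\sqrt P$, with $\kappa\ge0$. Put
$$a_{ik}=\sqrt N\rho_{ik}\ \ (i\ne k),\qquad a_{kk}=0,\qquad G=\frac{(a_{ik})}{\sqrt K},\qquad \gamma=\frac{1-\kappa}{\sqrt\beta}.$$
The codebook of [1] is then
$$\mathcal C=\{x\in\{\pm1\}^K:\ x_k(Gx)_k>-\gamma\ \text{ for all }k\}.\tag{1}$$

Split the users into a data set $D$ and its complement $F$, the redundant users. A *message* is a choice of signs on $D$. It is *encodable* if it extends to a word of $\mathcal C$. The *outage probability* of $D$ is the fraction of messages that are not encodable, and $D$ is *served* if this fraction is zero. Define
$$V=\max\{|D|:\ D\text{ is served}\},$$
with $V=0$ if $\mathcal C$ is empty. This is the VC dimension of $\mathcal C$.

The set $D$ may depend on $S$. It may not depend on the message, since a receiver must know whether its bit is data. A set chosen independently of $S$ is called *prescribed*.

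By *light load* we mean $\gamma\ge\gamma_0$, where $\gamma_0$ is a sufficiently large absolute constant. In this regime $\kappa<1$ and $\sqrt\beta\le1/\gamma$.

## 3 Asymptotic Number of Served Users

We use three standard facts about independent fair signs $\sigma_i$.

*Contraction* [9]. If $f$ is 1-Lipschitz and $t_i,\psi$ are bounded functions of $w$, then
$$\mathbb E\sup_w\Big[\sum_i\sigma_if(t_i(w))+\psi(w)\Big]\le\mathbb E\sup_w\Big[\sum_i\sigma_it_i(w)+\psi(w)\Big].$$

*Concentration* [10]. Let $Y=\sup_wY_w(\sigma)$. Suppose that flipping $\sigma_i$ never changes $Y_w$ by more than $b_i(w)$, and that $\sum_ib_i(w)^2\le b^2$ for all $w$. Then $\Pr(|Y-\mathbb EY|>y)\le2e^{-cy^2/b^2}$.

*Thresholding.* Let each coordinate of $\xi\in\mathbb R^K$ be a linear combination of such signs, or a centered Gaussian, with variance at most $1+o(1)$. For fixed $\lambda\ge3$,
$$\mathbb E(|\xi_k|-\lambda)_+^2\le\tfrac12e^{-\lambda^2/2},\qquad \mathbb E\sup_{\|w\|\le1}\big[\langle\xi,w\rangle-\lambda\|w\|_1\big]\le\sqrt{K/2}\,e^{-\lambda^2/4}.\tag{2}$$
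The first bound follows by integrating Hoeffding's inequality. The second follows because the supremum equals $(\sum_k(|\xi_k|-\lambda)_+^2)^{1/2}$.

**Lemma 1.** *Each of the following holds w.h.p.*

*(a) For a fixed, almost everywhere continuous $f$ of polynomial growth, $K^{-1}\sum_if(a_{ik},a_{il})=\mathbb Ef(Z,Z')+o(1)$, uniformly in $k\ne l$.*

*(b) For such an $f$ of one variable, and uniformly over all weights $\omega\in[-1,1]^K$, all but $o(K)$ users $k$ satisfy $\sum_i\omega_i(f(a_{ik})-\mathbb Ef(Z))=o(K)$.*

*(c) At light load, $\|G\|\le4$. Also $\|G_{AA}\|\le4\sqrt{|A|/K}$ for a prescribed set $A$ containing a fixed positive fraction of the users.*

*(d) Distinct rows of $S$ have inner product at most $K^{2/3}$ in absolute value.*

*Proof.* Hoeffding's inequality gives (d), and also $\max_{k\ne l}|\rho_{kl}|\le N^{-1/4}$. Given such $s_k,s_l$, the pairs $(a_{ik},a_{il})$ with $i\ne k,l$ are i.i.d., have bounded moments of every order, and tend in law to $(Z,Z')$. An eighth-moment bound makes a fixed deviation in (a) have probability of order $K^{-4}$. The terms $i=k,l$ are polylogarithmic w.h.p., so a union bound proves (a).

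For (b), let $M_{ik}=f(a_{ik})-\mathbb Ef(Z)$. By (a), $M^TM$ has diagonal entries of order at most $K$ and off-diagonal entries $o(K)$. Hence $\|M\|=o(K)$ and $\|M^T\omega\|^2=o(K^3)$. Markov's inequality finishes the proof.

For (c), the eigenvalues of the Gram matrix $(\rho_{ik})_{i,k\in A}$ lie within $o(1)$ of the interval with endpoints $(1\pm\sqrt{|A|/N})^2$ by [11], and $S^TS/N=I+\sqrt\beta\,G$. ∎

Part (a) and the Cauchy–Schwarz inequality give, for all $k$ and $A$,
$$\sum_iG_{ik}^2=1+o(1),\qquad\sum_ia_{ik}^4\le4K,\qquad\sum_{i\in A}G_{ik}^2\le2\sqrt{|A|/K}.\tag{3}$$
At light load, part (c) gives
$$\big|\,\|Su\|^2/N-\|u\|^2\big|\le4\|u\|^2/\gamma\quad\text{for all }u.\tag{4}$$

**The ceiling of one half.** Let $D$ be served, and put $\sigma_i=1$ on $D$ and $\sigma_i=-1$ on $F$. Take $w\ne0$ with support $T\subseteq D$. Choose the message equal to $\operatorname{sign}w_k$ on $T$ and to $-\operatorname{sign}(Gw)_i$ on $D\setminus T$, breaking ties arbitrarily. By (1), its codeword satisfies $\langle Gw,x\rangle>-\gamma\|w\|_1$. Therefore
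$$\sum_i\sigma_i|(Gw)_i|<\gamma\|w\|_1+2\sum_{i\in T}|(Gw)_i|.\tag{5}$$
When $w$ is the $k$th coordinate vector, this says that $\sum_i\sigma_i|a_{ik}|<\gamma\sqrt K$ for every $k\in D$. By Lemma 1(b), the left side is $(2|D|-K)\sqrt{2/\pi}+o(K)$ for all but $o(K)$ users. Thus $V\le(1/2+o(1))K$ at every load.

Also $V\le N$. Otherwise $Sw=0$ for some nonzero $w$ supported on a served set. A codeword agreeing in sign with $w$ would then give $0=\langle w,S^TSx\rangle>0$.

For the rest of this section the load is light.

**The encoder.** Given a message $x_D$, solve the linear program
$$\min_{x_F\in[-1,1]^F}\tau\quad\text{subject to}\quad x_k(Gx)_k\ge-\tau\ \ (k\in D),\qquad|(Gx)_k|\le\tau\ \ (k\in F).\tag{6}$$

Then round $x_F$ using [7, Theorem 4]. That theorem takes a point of $[-1,1]^n$, vectors $g_k$, and thresholds $\theta_k$ with $\sum_ke^{-\theta_k^2/16}\le n/16$. In randomized polynomial time it finds a point of the cube with at least half of its coordinates within $1/K$ of $\pm1$, changing the inner product with each $g_k$ by at most $\theta_k\|g_k\|$.

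Apply it repeatedly to the $n$ unfinished coordinates, taking for $g_k$ the rows of $G$ restricted to them and $\theta_k=4\sqrt{\log(16K/n)}$. By (3), a round changes each $(Gx)_k$ by $O((n/K)^{1/5})$, and it halves $n$. Finally move each coordinate to its nearest sign, at a cost of $o(1)$. The total change in each $(Gx)_k$ is at most $c_0(|F|/K)^{1/5}$. Each round can be checked and repeated, so the encoder returns a codeword in expected polynomial time whenever
$$\tau+c_0(|F|/K)^{1/5}<\gamma.\tag{7}$$

To bound $\tau$ we use separation of convex sets. For a vector $h$, there exists $x_F\in[-1,1]^F$ with $\|h+Gx_F\|_\infty\le\tau$ if and only if
$$\langle w,h\rangle\le\|(Gw)_F\|_1+\tau\|w\|_1\quad\text{for all }w.\tag{8}$$
The next lemma controls the right side uniformly in $w$.

**Lemma 2.** *Fix a 1-Lipschitz $f$ and $0<\delta<1$. For a prescribed set $A$ of $n=(\delta+o(1))K$ users, put*
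$$m_A(w)=\frac1n\sum_{i\in A}f\big(\sqrt K(Gw)_i\big)-\mathbb Ef(\|w\|Z),\qquad\lambda=2\sqrt{\log(\gamma/\delta)}.$$

*(a) Condition on the signatures outside $A$, and suppose they satisfy (4) for all $u$ vanishing on $A$. The supremum of $m_A(w)-2\lambda\|w\|_1/\sqrt n$, over $\|w\|\le1$ vanishing on $A$, is $O(1/\gamma)$ both in mean and w.h.p.*

*(b) W.h.p., every unit vector $w$ satisfies*
$$|m_A(w)|=O\Big(\gamma^{-1/2}+\sqrt{\frac{\gamma\log(\gamma/\delta)}{\delta K}}\,\|w\|_1\Big).$$

*Proof.* (a) Put $z=Sw/\sqrt N$. The variables $\sqrt K(Gw)_i=\langle s_i,z\rangle$, $i\in A$, are i.i.d., and $\|z\|_\infty\le\sqrt\beta\le1/\gamma$. The Berry–Esseen bound for Lipschitz functions gives $\mathbb Ef(\langle s_i,z\rangle)=\mathbb Ef(\|z\|Z)+O(\|z\|_\infty)$. By (4), this is $\mathbb Ef(\|w\|Z)+O(1/\gamma)$.

After centering the terms at their true means, symmetrization and contraction bound the expected supremum by
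$$\frac2{\sqrt n}\,\mathbb E\sup_w\big[\langle\xi,w\rangle-\lambda\|w\|_1\big],\qquad\xi_k=\frac1{\sqrt n}\sum_{i\in A}\sigma_ia_{ik}\quad(k\notin A),$$
where the $\sigma_i$ are fresh fair signs. By (2), this is $O(1/\gamma)$. Concentration in the chips of the users in $A$ applies with $b^2=8/n$.

(b) Split $A$ into $\lceil\gamma\rceil$ nearly equal blocks $B$. Lemma 1(c) gives $|m_B(w)-m_B(w-w_B)|\le5\|w_B\|$. The average of $\|w_B\|$ over the blocks is at most $\gamma^{-1/2}$. Now apply (a) to each block, for both $f$ and $-f$. ∎

Take $f=|\cdot|$. For a prescribed $A$ with $\delta\le e^{-\gamma}$, part (b) shows that w.h.p.
$$\|(Gw)_A\|_1+\gamma^{-2}\|w\|_1\ge\big(\sqrt{2/\pi}-O(\gamma^{-1/2})\big)\,\delta\sqrt K\,\|w\|\quad\text{for all }w.\tag{9}$$

**Encoding every message.** Put $\lambda=\gamma-c_0-2$ and $\delta=2e^{-\lambda^2/4}$. Reserve a prescribed set $A$ of $\lfloor\delta K\rfloor$ users. Give the other users fair signs $\sigma_i$, and let $D=\{i\notin A:\sigma_i=1\}$. Consider
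$$\Psi=\sup_{\|w\|\le1}\Big[\sum_{i\notin A}\sigma_i|(Gw)_i|-\lambda\|w\|_1\Big].$$
Contraction removes the absolute values. Then (2) and (3) give $\mathbb E_\sigma\Psi\le\sqrt{K/2}\,e^{-\lambda^2/4}$. Concentration applies with $b=8$, so w.h.p. $\Psi\le\delta\sqrt K/2$. Combining this with (9), and recalling that $A\subseteq F$, we obtain
$$\|(Gw)_D\|_1\le\|(Gw)_F\|_1+(\lambda+1)\|w\|_1\quad\text{for all }w.\tag{10}$$
By (8) with $h=Gx_D$, the value of (6) is at most $\lambda+1$ for every message. Hence (7) holds.

Property (10) passes to subsets of $D$, and for a prescribed set its probability depends only on the size. Our random set has more than $(1/2-\delta)K$ elements w.h.p. Consequently any prescribed set of at most $(1/2-\delta)K$ users is w.h.p. served by the encoder.

**The matching converse.** The ceiling came from aiming all interference at one user. We now add to that test vector a small component on many other users, one at a time. Running many such constructions in parallel will make the failure probability small enough for a union bound over $D$.

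With $c_1$ a large constant, chosen before $\gamma_0$, set
$$L=\big\lceil e^{(\gamma+c_1\sqrt\gamma)^2/2}\big\rceil,\qquad q=\frac1{L\gamma^2},\qquad t=\lfloor qK\rfloor,\qquad\epsilon=\frac1{\gamma\sqrt t}.$$
We may assume $\log(2L)\le\gamma^2$. For $0\le n\le t$, define a smoothed absolute value by
$$\phi_n(y)=\mathbb E|y+\sqrt{\nu_n}Z|,\qquad\nu_n=q^2+(t-n)\epsilon^2.$$

A *configuration* consists of a set $D$ with $|D|\ge K/4$, distinct users $j_1,\dots,j_L\in D$, and disjoint sets $T_1,\dots,T_L$ of other users of $D$, each of size at most $t$. The users $j_l$ and those in the $T_l$ are called *used*. There are at most $4^KK^LL^{Lt}\le e^{3K}$ configurations. With $\sigma$ as in (5), put
$$v_i^l=a_{ij_l}+\epsilon\sum_{k\in T_l}a_{ik},\qquad u_i^l=\sigma_i\phi'_{|T_l|}(v_i^l)\in[-1,1].$$
Since $\|G\|\le4$,
$$\sum_i(v_i^l-a_{ij_l})^2\le16K/\gamma^2.\tag{11}$$

**Lemma 3.** *W.h.p., in every configuration at least $K/(3\gamma)$ unused users $k\in D$ satisfy $\max_l(Gu^l)_k\ge\gamma+12$.*

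*Proof.* Fix a configuration, and let $W$ consist of the first $\lfloor K/\gamma\rfloor$ unused users of $D$. Write $z_A^l=(NK)^{-1/2}\sum_{i\in A}u_i^ls_i$ and $z^l=z^l_{W^c}$. For $k\in W$,
$$(Gu^l)_k=\langle s_k,z^l\rangle+\langle s_k,z^l_{W\setminus\{k\}}\rangle.\tag{12}$$
The vector $z_A^l$ depends only on the signatures in $A$ and the used signatures.

We first draw consequences of Lemma 1, which hold for all configurations at once. By (4), $\|z_A^l\|^2\le2|A|/K$. By (11) and Lemma 1(a), all but $O(K/\sqrt\gamma)$ indices satisfy $|a_{ij_l}|\ge2\gamma^{-1/2}$ and $|v_i^l-a_{ij_l}|\le\gamma^{-1/2}$. As $\nu_n\le4/\gamma^2$, at these indices $u_i^l$ is within $\gamma^{-1/2}$ of $\sigma_i\operatorname{sign}a_{ij_l}$. For $l\ne l'$, the signs of $a_{ij_l}$ and $a_{ij_{l'}}$ disagree at $(1/2+o(1))K$ indices. So (4) yields
$$\|z^l-z^{l'}\|^2\ge2-O(\gamma^{-1/2}).$$

At most $2\log^2K$ entries of $z^l$ exceed $1/\log K$ in absolute value. By Lemma 1(d), the corresponding rows of $S$ form a matrix of squared norm at most $2K$. These entries therefore have total squared norm at most $2\beta\le2/\gamma^2$. Let $s$ be a fresh signature. Setting these entries to zero changes the distances above by $O(1/\gamma)$, and changes $\bar M=\mathbb E_s\max_l\langle s,z^l\rangle$ by $O(\sqrt{\log L}/\gamma)=O(1)$.

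The central limit theorem in the fixed dimension $L$ applies to what remains. By the Sudakov–Fernique inequality, the expected maximum of a centered Gaussian vector is monotone in its pairwise distances. Comparing with independent Gaussians gives
$$\bar M\ge(1-O(\gamma^{-1/2}))\sqrt{2\log L}-O(1)\ge\gamma+(c_1-O(1))\sqrt\gamma,\tag{13}$$
where the implied constants do not depend on $c_1$.

We now bound the two terms of (12). Let $\Delta=c_2\sqrt\gamma$, with $c_2$ large. Condition on signatures outside $W$ for which all $\|z^l\|^2\le2$. The variables $\max_l\langle s_k,z^l\rangle$, $k\in W$, are independent. By concentration, each is below $\bar M-\Delta$ with probability at most $2e^{-c\Delta^2/8}$. The probability that a quarter of them are below it is at most
$$2^K(2e^{-c\Delta^2/8})^{|W|/4}\le e^{-4K}.$$

For the second term we decouple. Suppose that at least a quarter of the users $k\in W$ have an index $l(k)$ with $\langle s_k,z^{l(k)}_{W\setminus\{k\}}\rangle<-\Delta$. Let $A$ be a uniformly random subset of $W$, and let $B$ consist of these users outside $A$. Each ordered pair of distinct users is retained with probability $1/4$, so for some choice of $A$,
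$$\sum_{k\in B}\langle s_k,z_A^{l(k)}\rangle<-\Delta|W|/16.\tag{14}$$
Now fix disjoint $A,B\subseteq W$ and the map $l(\cdot)$. Condition on signatures outside $B$ for which all $\|z_A^l\|^2\le2|W|/K$. Hoeffding's inequality bounds the probability of (14) by $e^{-\Delta^2K/1024}$. There are at most $(L+2)^{|W|}\le e^{\gamma K}$ choices, so the total is at most $e^{-4K}$ for large $c_2$.

A union bound covers all configurations. In each, at least half of $W$ has $\max_l(Gu^l)_k\ge\bar M-2\Delta$. By (13), this exceeds $\gamma+12$ for large $c_1$. ∎

Let $D$ be any served set with $|D|\ge K/4$. Define the potentials
$$\Phi_l=\sum_i\sigma_i\phi_{|T_l|}(v_i^l).$$
Start with all $T_l$ empty. By Lemma 1(b), the users $j_l$ can be chosen so that every potential starts at
$$\Phi^0=(2|D|-K)\,\mathbb E\phi_0(Z)+o(K),\qquad\text{where }0<\mathbb E\phi_0(Z)<1.\tag{15}$$

Suppose that an unused $k$ is added to a set $T_l$ of size $n<t$. We have $\nu_{n+1}=\nu_n-\epsilon^2\ge q^2$. Taylor's formula, the heat equation and (3) show that $\Phi_l$ changes by
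$$\epsilon\sqrt K(Gu^l)_k+\frac{\epsilon^2}2\sum_i\sigma_i\phi_n''(v_i^l)(a_{ik}^2-1)+O_\gamma(K^{-1/2}).$$
Here $|\phi_n''|\le1/q$, and $\epsilon\sqrt K$ tends to a positive constant. By Lemma 1(b), the middle term is $o(1)$ for all $l$, except for $o(K)$ users $k$. Lemma 3 therefore always offers a step that raises some $\Phi_l$ by at least $\epsilon\sqrt K(\gamma+11)$.

Take such steps until one set $T_l$ has size $t$. Since $0\le\phi_t(y)-|y|\le q$,
$$\sum_i\sigma_i|v_i^l|\ge\Phi^0+(1+11/\gamma)\sqrt{tK}-qK.\tag{16}$$
Let $w$ equal $1$ at $j_l$, $\epsilon$ on $T_l$, and $0$ elsewhere, and let $T$ be its support. Then $v^l=\sqrt KGw$. Hölder's inequality, (3) and (11) give
$$\sum_{i\in T}|v_i^l|\le\big(\sqrt2\,q^{3/4}+4\sqrt q/\gamma+o(1)\big)K.$$
So (5) implies
$$\sum_i\sigma_i|v_i^l|\le\sqrt{tK}+\big(3q^{3/4}+8\sqrt q/\gamma+o(1)\big)K.\tag{17}$$
Comparing (16) with (17), we find $\Phi^0/K\le-3\sqrt q/\gamma+4q^{3/4}+o(1)$. By (15), it follows that $|D|/K\le1/2-\sqrt q/\gamma$. Since $\sqrt q/\gamma=\exp(-\gamma^2/4-O(\gamma^{3/2}))$, we have proved the main result.

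**Theorem 1.** *(a) For all fixed $\beta>0$ and $\kappa\ge0$, w.h.p. $V\le\min\{N,(1/2+o(1))K\}$.*

*(b) There are absolute constants $c,\gamma_0$ such that, for $\gamma\ge\gamma_0$, w.h.p.*
$$e^{-\gamma^2/4-c\gamma^{3/2}}\ \le\ \frac12-\frac VK\ \le\ e^{-\gamma^2/4+c\gamma}.$$
*For any prescribed set of at most $(1/2-e^{-\gamma^2/4+c\gamma})K$ users, w.h.p. the encoder completes every message in expected polynomial time.*

## 4 Results and Discussion

Theorem 1(a) rules out the zero-error interpretation of $C_\infty$ wherever $C_\infty>1/2$. This includes the rate of $0.75$ bit at $\beta=0.1$ discussed in [1]. The converses use only the constraints of the data users and the bound $|x_i|\le1$ on $F$. They remain valid if the redundant symbols may be any reals in $[-1,1]$ and need not be detected.

The comparison with the count can be made without assuming self-averaging. Let $C_K=K^{-1}\log_2|\mathcal C|$, and let the load be light. Starting from any word $x$, repeatedly flip a symbol that violates (1). Each flip raises $x^TGx$ by at least $4\gamma$, so the process ends at a codeword $x-2x_A$. Expanding the quadratic form gives
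$$4\gamma|A|\le4\sum_{k\in A}|(Gx)_k|+16|A|.$$
Since $y\le1+y_+^2$, this implies $|A|\le\sum_k(|(Gx)_k|-\gamma+6)_+^2$. By (2) and Markov's inequality, half of all words lie within Hamming distance $Ke^{-(\gamma-6)^2/2}$ of $\mathcal C$. Bounding the volume of a Hamming ball gives
$$1-C_K\le e^{-\gamma^2/2+O(\gamma)}.\tag{18}$$

The Sauer–Shelah lemma states that $|\mathcal C|\le\sum_{i\le V}\binom Ki$. It implies $1/2-V/K\le\sqrt{1-C_K}$ for every binary code. Together with (18) and Theorem 1, this shows that w.h.p.
$$\frac12-\frac VK=(1-C_K)^{1/2+O(\gamma^{-1/2})}.$$
To the leading exponent of this deficit, no code of the same size has fewer freely assignable coordinates than the CDMA codebook.

### 4.1 Outage

Suppose now that a vanishing fraction of the messages may be lost. At light load put $r=\sqrt{\pi Q(\gamma)}/\gamma$, and let $|F|=\lfloor\delta K\rfloor$ with $r/2\le\delta\le2r$. For a uniformly random message, write $h=Gx_D$.

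Fix signatures satisfying Lemma 1. By (3), the entries of $G$ are $o(1)$, so $h_k$ is asymptotically Gaussian, with variance $1-O(\sqrt\delta)$. It is independent of $x_k$. Moreover $\sum_{k,l}\operatorname{Cov}(h_k,h_l)^2\le256K$, so all but $o(K^2)$ pairs of users are asymptotically independent. Consequently, sums over $k$ of continuous functions of $(x_k,h_k)$ of polynomial growth have variance $o(K^2)$, uniformly in $F$. The same holds for functions of two independent messages. We shall use this law of large numbers together with
$$\mathbb E(Z-y)_+=(1+O(1/\gamma))\frac{Q(\gamma)}\gamma,\qquad\mathbb E(Z-y)_+^2=(1+O(1/\gamma))\frac{2r^2}\pi,$$
which hold for $y=\gamma+O(\gamma^{-2})$.

For achievability, let $F$ be prescribed. Consider the vectors that satisfy the constraints imposed on $Gx$ in (6), with $\tau=\gamma-3\gamma^{-2}$. For almost all messages, $h$ differs from such a vector by an error $e$ with
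$$\|e\|\le(1+O(1/\gamma))\sqrt{2/\pi}\,r\sqrt K.$$
Take $\delta=(1+c\gamma^{-1/2})r$ with $c$ large. Then (8) and (9) give $x_F\in[-1,1]^F$ with $\|e+Gx_F\|_\infty\le\gamma^{-2}$. The value of (6) is thus at most $\gamma-2\gamma^{-2}$, and (7) holds.

For the converse, take $\delta=(1-c\gamma^{-1/2})r$. This size suffices, since enlarging $F$ cannot increase the outage probability. Associate with a message the vector $w$ given by $w_k=x_k(-x_kh_k-\gamma)_+$ on $D$ and zero on $F$. If the message is encodable, then (1) gives
$$\|(Gw)_F\|_1\ge\langle w,Gx_F\rangle\ge\|w\|^2.$$
For almost all messages, $\|w\|=(1+O(1/\gamma))\sqrt{2/\pi}\,r\sqrt K$ and $\|w\|_1\le\gamma\|w\|^2$. If such a message is encodable, the unit vector $\hat w=w/\|w\|$ satisfies
$$\|(G\hat w)_F\|_1-\gamma^{-2}\|\hat w\|_1\ge(1-O(1/\gamma))\sqrt{2/\pi}\,r\sqrt K.\tag{19}$$
Since $w$ is odd in the message, independent messages w.h.p. give unit vectors with inner product $o(1)$.

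To treat all $F$ at once, fix a large integer $m$. Let $Y_F$ be the largest average of the left side of (19) over $m$ unit vectors that vanish on $F$ and whose Gram matrix has norm at most $2$. Condition on the signatures outside $F$ as in Lemma 2(a). That lemma gives
$$\mathbb EY_F\le(\sqrt{2/\pi}+O(1/\gamma))\,\delta\sqrt K.$$
Writing each absolute value as a maximum over a sign makes $Y_F$ a supremum of affine functions of the signatures in $F$. The coefficient of $s_i$ is $m^{-1}\sum_l\pm S\hat w^l/\sqrt{NK}$, whose squared norm is at most $4/(mK)$. So concentration applies with $b^2=16/m$. If $m$ is large in terms of $\gamma$, then $Y_F$ exceeds its mean by $\delta\sqrt K/\gamma$ with probability at most $4^{-K}$.

Hence, for large $c$, w.h.p. every $Y_F$ lies below the right side of (19). It follows that $m$ independent messages are all encodable with probability $o(1)$, uniformly in $F$. As $m$ is fixed, the same is true of one message. We have proved the following.

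**Theorem 2.** *Let $\gamma\ge\gamma_0$ and $r=\sqrt{\pi Q(\gamma)}/\gamma$. W.h.p., with a prescribed set of $\lfloor(1+c\gamma^{-1/2})rK\rfloor$ redundant users, the encoder fails on a fraction $o(1)$ of the messages. W.h.p., every choice of at most $(1-c\gamma^{-1/2})rK$ redundant users has outage probability $1-o(1)$.*

By (18), the count overstates the number of data users even under this weaker requirement. The necessary redundancy is $e^{-\gamma^2/4}$ to the leading exponent, the square root of what the count suggests.

It remains to treat rates $d$ strictly between $1/2$ and $1$. Let $|D|=\lfloor dK\rfloor$ and define
$$\mathcal E(d)=\max_{\lambda\ge0}\Big[\lambda(1-d)\sqrt{2/\pi}-d\,\mathbb E\log\cosh(\lambda Z)\Big].$$
The maximizer $\lambda_*$ is finite and solves $d\,\mathbb E[Z\tanh(\lambda_*Z)]=(1-d)\sqrt{2/\pi}$.

To bound the outage probability from below, at any load, fix $\lambda>\lambda_*$. By Lemma 1(b), every $D$ contains a user $k$ for which the sums below have their Gaussian values up to $o(K)$. Set $x_k=1$, and draw the other message bits independently with means $-\tanh(\lambda a_{ik})$. With probability $1-o(1)$,
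$$\frac1K\Big(\sum_{i\in D}a_{ik}x_i+\sum_{i\in F}|a_{ik}|\Big)=-d\,\mathbb E[Z\tanh(\lambda Z)]+(1-d)\sqrt{2/\pi}+o(1).$$
The limit is negative, so the message is not encodable. This distribution on messages has entropy
$$dK\big(\log2+\mathbb E[\log\cosh(\lambda Z)-\lambda Z\tanh(\lambda Z)]\big)+o(K).$$
A set carrying probability $1-o(1)$ has log-cardinality at least the entropy minus $o(K)$. Letting $\lambda\downarrow\lambda_*$ shows that the outage probability is at least $e^{-K(\mathcal E(d)+o(1))}$.

For the upper bound, let the load be light and $D$ prescribed. If the encoder fails, then by (7) and (8) some unit vector $w$ satisfies
$$\langle Gw,x_D\rangle>\|(Gw)_F\|_1+\tfrac\gamma2\|w\|_1.$$
The left side is at most $4\sqrt K$, so $\|w\|_1\le8\sqrt K/\gamma$. By (2), the unit vectors obeying this last bound form a set of Gaussian width $O(\sqrt{K\log\gamma}/\gamma)$. Sudakov's inequality bounds the log-cardinality of an $\eta$-separated subset by $O(\text{width}^2/\eta^2)$. The set therefore contains a $\gamma^{-1/2}$-net with $e^{O(K\log\gamma/\gamma)}$ points.

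For the net point $w'$ nearest to $w$, the vector $v=\sqrt KGw'$ satisfies $\sum_Dv_ix_i>\sum_F|v_i|-4K/\sqrt\gamma$. By Chernoff's bound, the fraction of messages satisfying this for a given $w'$ is at most
$$\exp\Big(\sum_{i\in D}\log\cosh(\lambda_*v_i)-\lambda_*\sum_{i\in F}|v_i|+\frac{4\lambda_*K}{\sqrt\gamma}\Big).$$
Lemma 2(b) evaluates both sums to within $O_d(K\sqrt{\log\gamma/\gamma})$. Summing over the net completes the proof of our last result.

**Theorem 3.** *Fix $1/2<d<1$. For all fixed $\beta>0$ and $\kappa\ge0$, w.h.p. every set of $\lfloor dK\rfloor$ data users has outage probability at least $e^{-K(\mathcal E(d)+o(1))}$. For $\gamma\ge\gamma_0$ and a prescribed set of that size, w.h.p. the fraction of messages on which the encoder fails is at most*
$$\exp\Big(-K\big[\mathcal E(d)-O_d\big(\sqrt{\log\gamma/\gamma}\big)\big]\Big).$$

As $d\downarrow1/2$, the exponent $\mathcal E(d)$ tends to $\frac12\log2$, which is the entire entropy of the message per user. Thus, in the light-load limit, the growth rate of the number of lost messages vanishes exactly at the threshold of Theorem 1.

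## 5 Conclusion

Under random spreading, the number of admissible words can greatly overstate what trivial receivers are able to use. With zero error, asymptotically at most half of the users can be given arbitrary bits. At light load, a linear program followed by rounding serves almost half, with a deficit that is optimal to its leading exponent. As $\gamma\to\infty$, the same encoder attains the least redundancy for vanishing outage and the best outage exponent.

We have not optimized $\gamma_0$, and our achievability results do not cover moderate loads or $\kappa\ge1$. Determining $V/K$ in those regimes remains open.
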